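# Decentralized Temporal-Difference Learning with Neural Function Approximation: A Long-Horizon Law and the Breakdown of Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized TD(0), agents that share a trajectory but hold private rewards average their parameters with their neighbors. With a linear critic and stepsize $\alpha$, the mean-square error reaches $O(\alpha)$ and stays there, and no projection is needed. Wide neural critics are usually analyzed as if they were linear. We show that they inherit this guarantee only for a limited time. We first derive a deterministic law for the long-run drift of any smooth critic in the lazy scaling, at a fixed stepsize and under i.i.d. or Markovian sampling. We then analyze this law for two-layer networks of width $n$ with activations such as tanh, softplus and GELU. If the rewards differ enough relative to the connectivity of the network, the agents first learn the team value function and then lose it. After $\Theta(n\alpha^{-2}\log(1/\alpha))$ steps, their predictions differ by a constant independent of $\alpha$ and $n$, although their weights still agree. Freezing the output layer prevents this. So does sharing a common reward, when the activation is bounded.

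## 1 INTRODUCTION

Policy evaluation is a basic step in reinforcement learning, and temporal-difference (TD) learning is its standard tool [1]. In cooperative multi-agent problems, each agent often sees only its own reward, while the team needs the value of the average reward. Decentralized TD(0) handles this by combining local TD steps with parameter averaging over a network.

For linear critics, the method is well understood. Doan et al. [2] gave finite-time bounds using a projection step. Sun et al. [3] removed the projection and proved linear convergence to an $O(\alpha)$ neighborhood under Markovian sampling. Their analysis splits the recursion into an *average system*, which is exactly centralized TD(0), and a *difference system*, which contracts. Later work obtained exact error formulas [4] and nearly eliminated communication [5].

Practical critics are neural networks. Their analysis rests on the fact that a wide network is almost linear near its initialization [6, 7]. The iterates are kept in that region by projection, both for one agent [8] and for many [9, 10], or by early stopping [11]. The noise-free single-agent dynamics stay there unaided [12]. The message of [3] suggests that these safeguards are only a convenience of the proof. This paper asks whether that is so.

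The answer is no. For a nonlinear critic, the difference system feeds back into the average system at second order. This feedback leaves the average prediction unchanged, so the TD error does not correct it. Over time, it makes the critic more sensitive to the small parameter differences that averaging leaves behind.

Several ingredients have precedents. Slow drift along a manifold of solutions was studied in [13–15], and for local SGD with identically distributed data in [16]. These works let the stepsize tend to zero for a fixed model, so the prediction error vanishes in their limit. Disagreement between workers has been linked to *flatter* solutions [17], and gradient noise to balance between layers [18]. Products of Hessians and gradients appear in the analysis of meta-learning [19], and heterogeneity is known to drive representation learning in linear federated models [20]. Sharpening in heterogeneous federated training was observed experimentally in [21]. We also use the Poisson equation and block averaging, both classical [22].

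Our analysis keeps the stepsize fixed. This lets us follow the drift until the error is of order one. The main contributions are as follows.

- **c1)** We prove a law for the long-run motion of a smooth critic of any depth. Its coefficients are stationary moments of the linear algorithm of [3] (Theorem 1).
- **c2)** For wide two-layer critics, we extend the $O(\alpha)$ guarantee, in time average and without projection, to horizons of order $n/\alpha^2$ (Theorem 2).
- **c3)** We prove that private rewards then destroy this guarantee at every small stepsize, and we determine the order of the time at which this happens (Theorem 3). The result needs no homogeneous activation, normalization layer or off-policy sampling.

## 2 DECENTRALIZED REINFORCEMENT LEARNING

A fixed policy induces an irreducible, aperiodic transition matrix $P$ on $d\ge2$ states, with stationary distribution $\mu$. The discount factor is $\gamma\in[0,1)$. At time $k$, all $M$ agents observe a transition $\xi_k=(s_k,s_k')$, and agent $m$ receives $R_m(\xi_k)\in[0,r_{\max}]$.

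In the *i.i.d. setting*, the $\xi_k$ are independent with law $\mu(s)P(s,s')$. In the *Markovian setting*, $s_k'=s_{k+1}$ and the initial state is arbitrary. In both cases, $(\xi_k)$ is a finite ergodic Markov chain, which we call the sampling chain.

A bar denotes the average over agents and a tilde the deviation from it, as in $\tilde R_m=R_m-\bar R$. The target $v^*\in\mathbb R^d$ is the value function of $\bar R$. For estimates $v_m(k)\in\mathbb R^d$, define
$$\mathrm{err}(k)=\frac1M\sum_m\|v_m(k)-v^*\|^2,\qquad \mathrm{dis}(k)=\frac1M\sum_m\|\tilde v_m(k)\|^2\le \mathrm{err}(k).$$

**Assumption 1.** The weight matrix $W$ is symmetric and doubly stochastic, and $\lambda_W:=\|W-\mathbf 1\mathbf 1^\top/M\|<1$.

### 2.1 Linear Temporal Difference Learning

Let $\mathbf e_s$ be the coordinate vectors of $\mathbb R^d$, and put
$$A(\xi)=\mathbf e_s(\mathbf e_s-\gamma\mathbf e_{s'})^\top,\qquad b_m(\xi)=R_m(\xi)\mathbf e_s .$$
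Then $y_m(k):=b_m(\xi_k)-A(\xi_k)v_m(k)$ is the TD error of agent $m$ times $\mathbf e_{s_k}$. We have $\|A\|\le2$. The stationary mean $A_0=\mathbb EA$ satisfies $x^\top A_0x\ge\omega\|x\|^2$ with $\omega=(1-\gamma)\min_s\mu(s)$ [1].

For a positive semidefinite matrix $H$, consider
$$u_m(k+1)=\sum_{m'}W_{mm'}u_{m'}(k)+y_m(k),\qquad v_m=Hu_m. \tag{1}$$
This is the algorithm of [3] with feature matrix $\Phi$, written in the variables $\theta_m=\alpha\Phi^\top u_m$ and $H=\alpha\Phi\Phi^\top$. The recursions for $\bar u$ and $\tilde u$ are its average system (AS) and difference system (DS).

Let $B\in\mathbb R^{M\times d}$ have rows $\mathbb E\tilde b_m^\top$, with expectations taken at stationarity. We measure heterogeneity by
$$\Gamma_0=\frac1MB^\top(I-W)^\dagger B\succeq0,\qquad \chi=\|\Gamma_0\|,\qquad \Delta^2=\min_s\mathbb E\Big[\mathbf 1\{s_0=s\}\frac1M\sum_m\tilde R_m(\xi_0)^2\Big]. \tag{2}$$
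Thus $\chi$ is large when rewards differ across a bottleneck of the network, and $\Delta>0$ means that some rewards differ at every state.

Let $\delta_*=\max|\bar R(s,s')+\gamma v^*(s')-v^*(s)|$ over possible transitions. The noise level is $\nu=\delta_*$ in the i.i.d. setting and $\nu=r_{\max}$ in the Markovian setting.

### 2.2 Neural Temporal Difference Learning

Let $g:\mathbb R^q\to\mathbb R^d$ be a $C^3$ map with components $g_s$, and let $\nabla g\in\mathbb R^{q\times d}$ have columns $\nabla g_s$. The critic has $n$ units $\theta=(z_1,\dots,z_n)$, fixed signs $\iota_j=\pm1$ and an output scale $\beta$:
$$v(\theta)=\beta f(\theta),\qquad f(\theta)=\frac1n\sum_{j=1}^n\iota_j\,g(z_j). \tag{3}$$
Taking $n=1$ gives an arbitrary smooth network in the lazy scaling of [7]. Taking $\beta=\sqrt n$, with one neuron per unit, gives the usual wide two-layer network [6].

We use the norm $|\theta|=\max_j\|z_j\|$ and write
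$$F(\theta)y=\big(\iota_j\nabla g(z_j)y\big)_{j\le n},\qquad K(\theta)=Df(\theta)F(\theta)=\frac1n\sum_j\nabla g(z_j)^\top\nabla g(z_j).$$
The matrix $K$ is the tangent kernel. Decentralized TD(0) with learning rate $\alpha n/\beta^2$, which equals $\alpha$ when $\beta=\sqrt n$, is
$$\theta_m(k+1)=\sum_{m'}W_{mm'}\theta_{m'}(k)+\varepsilon F(\theta_m(k))\,y_m(k),\qquad v_m=v(\theta_m),\quad \varepsilon=\frac\alpha\beta. \tag{4}$$
There is no projection or clipping. All agents start from a common $\theta(0)$ with $f(\theta(0))=0$, independent of the samples.

## 3 LONG-HORIZON PERFORMANCE GUARANTEES

Over short horizons, (4) behaves like (1) with $H=\alpha K$. We therefore begin with three stationary moments of (1):
$$\Gamma(H)=\mathbb E\Big[\frac1M\sum_my_mu_m^\top\Big],\qquad \mathcal E(H)=\mathbb E\,\mathrm{err},\qquad \mathcal D(H)=\mathbb E\,\mathrm{dis}. \tag{5}$$

**Lemma 1.** *There are $h,C,C_0>0$ such that (1) has a stationary solution whenever $0\prec H\preceq2hI$. The functions in (5) are Lipschitz on compact convex sets of such $H$, and:*

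1. *$\Delta^2\|H\|^2/9\le\mathcal D(H)\le\mathcal E(H)\le C\|H\|$;*
2. *$\|\Gamma(H)-\Gamma_0\|\le C_0\nu^2+C\|H\|$;*
3. *if all agents have the same reward, then $\Gamma(H)+\Gamma(H)^\top\preceq0$.*

*The constants do not depend on $H$, and $C_0$ depends only on the sampling chain and $\gamma$.*

The proof is in Appendix A, and $h$ may be replaced by any smaller number. Part 2 is the key estimate. It is uniform in the condition number of $H$, even though $u_m=H^{-1}v_m$. We need this because the kernel may become very badly conditioned.

### 3.1 General Critics

For a $d\times d$ matrix $\Gamma$, define
$$\mathcal T_\theta[\Gamma]=\Big(\sum_{s,s'}\Gamma_{ss'}\nabla^2g_s(z_j)\nabla g_{s'}(z_j)\Big)_{j\le n},\qquad \Pi_\theta=I-F(\theta)K(\theta)^{-1}Df(\theta).$$
The *drift equation* is
$$\dot\zeta=\Pi_\zeta\,\mathcal T_\zeta\big[\Gamma(\alpha K(\zeta))\big],\qquad \zeta(0)=\theta(0). \tag{6}$$
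Since $Df\,\Pi=0$, its solution satisfies $f(\zeta(t))=0$. It moves the features without moving the prediction.

**Theorem 1.** *Fix $\alpha,R>0$. Suppose that the solution of (6) exists on $[0,t_1]$, where $t_1\le R$, and satisfies*
$$|\zeta|\le R,\qquad K(\zeta)\succeq I/R,\qquad \alpha K(\zeta)\preceq hI. \tag{7}$$
*Then there is $C$, independent of $n$, $\beta$, $t_1$ and $\theta(0)$, such that the following holds with probability at least $1-C\varepsilon^{1/16}$. For all $m$ and all $k\le t_1/\varepsilon^2$,*
$$|\theta_m(k)-\bar\theta(k)|\le C\varepsilon^{0.97},\qquad |\bar\theta(k)-\zeta(\varepsilon^2k)|\le C\varepsilon^{1/16},$$
$$\Big|\varepsilon^2\sum_{i<k}\mathrm{err}(i)-\int_0^{\varepsilon^2k}\mathcal E\big(\alpha K(\zeta(t))\big)\,dt\Big|\le C\varepsilon^{1/16}.$$
*The last bound also holds with $\mathrm{dis}$ and $\mathcal D$ in place of $\mathrm{err}$ and $\mathcal E$.*

The proof is in Appendix B.

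**Remark 1.** If $\Gamma=\Gamma_0$, then $\mathcal T_\theta[\Gamma]$ is the gradient of $\frac n2\operatorname{tr}(\Gamma_0K(\theta))$. So when heterogeneity dominates the noise, the algorithm approximately performs gradient *ascent* on the sensitivity of the critic to the agents' reward differences.

One consequence holds at any depth. Suppose that $z=(a,w)$ and that $g$ is linear in the output weights $a$. Let $K^{\rm hid}=\frac1n\sum_j\nabla_wg(z_j)^\top\nabla_wg(z_j)$ be the kernel of the hidden layers.

**Proposition 1.** *Along (6),*
$$\frac{d}{dt}\,\frac1n\sum_j\|a_j\|^2=2\operatorname{tr}\big(\Gamma(\alpha K)K^{\rm hid}\big).$$
*This rate is nonpositive when the rewards are identical. If $\lambda_{\min}(\Gamma_0)>4C_0\nu^2$, and $\alpha K\preceq hI$ with $h$ small enough, it is at least $\lambda_{\min}(\Gamma_0)\operatorname{tr}K^{\rm hid}$.*

The proof is in Appendix C. In the second case, the solution cannot remain in any compact set on which (7) holds and $K^{\rm hid}\neq0$. To learn what this does to the error, we turn to two layers.

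### 3.2 Two-Layer Critics

Let $\beta=\sqrt n$, $\iota_j=1$ and $g_s(a,w)=a\,\sigma(w^\top\phi_s)$, with inputs $\phi_s\in\mathbb R^p$.

**Assumption 2.**

- The inputs are pairwise linearly independent.
- The activation is real analytic, is not a polynomial, and satisfies $|\sigma''(x)|\le C(1+|x|)^{-3}$.
- The units start in mirrored pairs $(a,w),(-a,w)$, as in [7]. The pairs are drawn i.i.d. from a fixed law whose support is the ball $\{\|z\|\le R_0\}$, where $R_0>0$.

This covers tanh, sigmoid, softplus, GELU and SiLU with truncated Gaussian initialization. Distinct inputs with a bias coordinate qualify, and $p$ may be much smaller than $d$.

We also consider a *frozen output layer*. There $z=w$ and $g_s(w)=\sigma(w^\top\phi_s)$, and the two units of a pair have the same $w$ and opposite signs $\iota_j$.

Write $x_s=w^\top\phi_s$, $\sigma_s=\sigma(x_s)$, and similarly $\sigma_s',\sigma_s''$. Let $G_{ss'}=\phi_s^\top\phi_{s'}$. The field $\mathcal T[\Gamma]$ acts on each unit by
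$$\dot a=a\sum_{s,s'}\Gamma_{ss'}G_{ss'}\sigma_s'\sigma_{s'}',\qquad \dot w=\sum_{s,s'}\Gamma_{ss'}\big(\sigma_s'\sigma_{s'}+a^2G_{ss'}\sigma_s''\sigma_{s'}'\big)\phi_s. \tag{8}$$
With a frozen output layer, only the last term remains, with $a^2=1$.

This field is tangent to the subspace of mirrored configurations, on which $f$ vanishes. Hence $\Pi\mathcal T=\mathcal T$ there, and (6) reduces to (8) with $\Gamma=\Gamma(\alpha K)$. Let $t_*\in(0,\infty]$ be the first time at which $\alpha\|K(\zeta(t))\|=h$.

**Lemma 2.** *Let $\alpha$ be small and fix $t_0$. There is $R$, independent of $n$, such that with probability tending to one as $n\to\infty$, the solution of (6) exists and satisfies (7) on $[0,\min(t_0,t_*)]$. On this interval, $\|K(\zeta(t))\|\le Ce^{Ct}$, where $C$ is independent of $\alpha$, $n$ and $t_0$.*

Let $\mathrm{Err}[t,t']$ and $\mathrm{Dis}[t,t']$ be the averages of $\mathrm{err}(k)$ and $\mathrm{dis}(k)$ over $tn/\alpha^2\le k<t'n/\alpha^2$.

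**Theorem 2.** *Under Assumptions 1 and 2, there are $\alpha_0,c,C>0$ such that, for any fixed $\alpha\le\alpha_0$ and $0\le t<t'$, the following hold with probability tending to one as $n\to\infty$.*

1. *If $t'\le c\log(1/\alpha)$, then $\mathrm{Err}[t,t']\le C\alpha e^{Ct'}$.*
2. *If the output layer is frozen, or if the rewards are identical and $\sigma$ is bounded, then $\mathrm{Err}[t,t']\le C\alpha$ with no restriction on $t'$.*

Both results are proved in Appendix D. The next lemma shows that the exponential growth allowed in part 1 does occur.

**Lemma 3.** *There are $\eta,c,R_*>0$, depending only on $\sigma$ and the inputs, with the following property. For every $\Gamma_1\succeq0$ with $\|\Gamma_1\|=1$, there is a nonempty open set $\mathcal O\subset\{\|z\|<R_*\}$ such that every solution of (8) started in $\mathcal O$ satisfies*
$$\|\nabla g(z(t))\|_F^2\ge ce^{ct}$$
*for as long as its continuous coefficient $\Gamma(t)$ stays within distance $\eta$ of $\Gamma_1$.*

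We can now state the main result.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with both layers trained. Suppose that*
$$\chi>C_*\nu^2,\qquad \Delta>0,\qquad R_0\ge R_*,$$
*where $C_*=2C_0/\eta$ does not depend on the rewards, the communication network or $M$. Then there are $\alpha_0,c,C>0$ such that, for every $\alpha\le\alpha_0$ and some $\ell=\ell(\alpha)>0$, the following hold with probability tending to one as $n\to\infty$:*
$$c\log(1/\alpha)\le t_*\le C\log(1/\alpha),$$
$$\mathrm{Err}[t_*-\ell,t_*]\ \ge\ \mathrm{Dis}[t_*-\ell,t_*]\ \ge\ c,$$
$$|\theta_m(k)-\bar\theta(k)|\le n^{-2/5}\quad\text{for all }m\text{ and all }k\le t_*n/\alpha^2 .$$

Lemma 3 and Theorem 3 are proved in Appendix E.

**Remark 2.** The time $t_*$ depends on the initialization but not on the samples. So for a typical initialization, $\mathbb E\,\mathrm{err}(k)\ge c/2$ at some deterministic $k$ of order $n\alpha^{-2}\log(1/\alpha)$. A bound of the form proved in [3], a geometric transient plus a term that vanishes with $\alpha$, therefore cannot hold uniformly in the width.

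**Remark 3.** For a linear critic, the average iterate does not depend on how the team reward is divided among the agents. For a tanh critic, Theorems 2 and 3 show that this division alone decides between success and failure. The cause is therefore different from the single-agent instability of nonlinear TD in [1].

## 4 EXAMPLES

We check the reward conditions of Theorem 3 in two cases.

**Constant offsets on a ring.** Place $M\ge3$ agents on a ring, with weight $1/2$ on themselves and $1/4$ on each neighbor. Let $R_m=\bar R+\kappa\cos(2\pi m/M)$, where $\kappa>0$ and $\bar R$ takes values in $[\kappa,r_{\max}-\kappa]$. Then $\Delta>0$ and
$$\Gamma_0=\frac{\kappa^2}{2\sin^2(\pi/M)}\,\mu\mu^\top,\qquad \chi\ge\frac{\kappa^2M^2}{20d}.$$
For every environment and both sampling models, the conditions hold on all sufficiently large rings. The agents' rewards here differ only by constants.

**Constant team reward.** In the i.i.d. setting, suppose that $\bar R$ is constant. Then $v^*$ is constant and $\nu=0$. If the agents' expected rewards are not all equal at any state, the conditions hold on every network, including the complete graph, however small the differences are. The same is true when $\gamma=0$ and $\bar R$ depends only on $s$. In that case, (4) is decentralized SGD for least squares.

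## 5 CONCLUSIONS

Over long horizons, decentralized TD(0) with a wide neural critic acts as the linear algorithm with a slowly moving kernel. We identified the law of this motion. For two-layer critics, it shows that private rewards can enlarge the kernel until the benefit of a small stepsize is lost. Agreement of the weights then no longer implies agreement of the predictions.

The results assume finitely many states and a smooth activation, so exact ReLU is not covered. The required width depends on $\alpha$ and is not explicit, and $C_*$ is not claimed to be sharp. For deeper critics, we proved the drift law and Proposition 1, but not a constant lower bound on the error. The behavior after $t_*$ remains open.

## References

1. J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automatic Control*, 1997.
2. T. Doan, S. Maguluri and J. Romberg. Finite-time analysis of distributed TD(0) with linear function approximation for multi-agent reinforcement learning. arXiv:1902.07393.
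3. J. Sun, G. Wang, G. Giannakis, Q. Yang and Z. Yang. Finite-sample analysis of decentralized temporal-difference learning with linear function approximation. arXiv:1911.00934.
4. X. Guo and B. Hu. Exact formulas for finite-time estimation errors of decentralized temporal difference learning with linear function approximation. arXiv:2204.09801.
5. R. Liu and A. Olshevsky. Distributed TD(0) with almost no communication. arXiv:2104.07855.
6. A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.
7. L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
8. Q. Cai, Z. Yang, J. Lee and Z. Wang. Neural temporal-difference learning converges to global optima. *NeurIPS*, 2019.
9. Finite-time global optimality convergence in deep neural actor-critic methods for decentralized multi-agent reinforcement learning. arXiv:2505.18433.
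10. Localized deep neural actor-critic for decentralized multi-agent reinforcement learning: Finite-time global convergence guarantees. arXiv:2612.33575.
11. S. Cayci, S. Satpathi, N. He and R. Srikant. Sample complexity and overparameterization bounds for temporal-difference learning with neural network approximation. *IEEE Trans. Automatic Control*, 2023.
12. A. Agazzi and J. Lu. Temporal-difference learning with nonlinear function approximation: Lazy training and mean field regimes. *MSML*, 2021.
13. G. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Annals of Probability*, 1991.
14. G. Blanc, N. Gupta, G. Valiant and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.
15. Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.
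16. X. Gu, K. Lyu, L. Huang and S. Arora. Why (and when) does local SGD generalize better than SGD? *ICLR*, 2023.
17. T. Zhu, F. He, K. Chen, M. Song and D. Tao. Decentralized SGD and average-direction SAM are asymptotically equivalent. arXiv:2306.02913.
18. L. Ziyin, H. Li and M. Ueda. Noise balance and stationary distribution of stochastic gradient descent. arXiv:2308.06671.
19. A. Nichol, J. Achiam and J. Schulman. On first-order meta-learning algorithms. arXiv:1803.02999.
20. L. Collins, H. Hassani, A. Mokhtari and S. Shakkottai. FedAvg with fine tuning: Local updates lead to representation learning. *NeurIPS*, 2022.
21. A. Khandelwal, M. Crawshaw and M. Liu. How edge of stability hinders SCAFFOLD in federated optimization. arXiv:2608.25873.
22. A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

---

# Supplementary materials

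A superscript $+$ denotes the next time step. Constants may change from line to line.

## A Proof of Lemma 1

In Steps 2–4, constants depend only on the sampling chain and $\gamma$. We decrease $h$ finitely many times.

For a function $\varphi$ of a transition, let
$$\hat\varphi(\xi)=\sum_{j\ge0}\big(\mathbb E[\varphi(\xi_j)\mid\xi_0=\xi]-\mathbb E\varphi\big),\qquad \check\varphi(\xi)=\mathbb E[\hat\varphi(\xi_1)\mid\xi_0=\xi].$$
Both are bounded by $C\|\varphi\|_\infty$, and $\hat\varphi-\check\varphi=\varphi-\mathbb E\varphi$.

**Step 1: Stability.** The homogeneous DS contracts on every path, with factor $\lambda_W+4h\le(1+\lambda_W)/2$.

In the variable $x=H\bar u$, the homogeneous AS is $x^+=x-HA(\xi_k)x$. Put
$$V=x^\top H^{-1}x-2x^\top\hat A(\xi_k)x.$$
For small $h$, this is within a factor of two of $x^\top H^{-1}x$. Expanding $V^+$ gives $|V^+-V|\le C\|x\|^2\le ChV$ and
$$\mathbb E[V^+-V\mid\xi_{\le k}]=-2x^\top A_0x+O(h)\|x\|^2\le-\omega\|x\|^2 .$$
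For $r=150$ and small $h$, Taylor's formula yields
$$\mathbb E[(V^+)^r\mid\xi_{\le k}]\le V^r-r\omega V^{r-1}\|x\|^2+CV^{r-2}\|x\|^4\le V^r-\tfrac12r\omega V^{r-1}\|x\|^2 .$$
Also $\|x\|^2\ge\lambda_{\min}(H)V/2$. Hence the transition matrices $\Psi_H(i,k)$ of the homogeneous part of (1) satisfy
$$\big(\mathbb E\|\Psi_H(i,k)\|^{300}\big)^{1/300}\le C\rho^{k-i}. \tag{9}$$
Here $C$ and $\rho<1$ are uniform over initial laws and over compact sets of admissible $H$.

The series $u(k)=\sum_{i<k}\Psi_H(i+1,k)b(\xi_i)$ defines the stationary solution. For two matrices $H,H'$,
$$u^H(k)-u^{H'}(k)=\sum_{i<k}\Psi_H(i+1,k)A(\xi_i)(H'-H)u^{H'}(i).$$
Hölder's inequality and (9) give the Lipschitz claim.

From now on all processes are stationary. If $Z_k$ is an integrable stationary function of $\xi_{<k}$, then
$$\mathbb E[\varphi(\xi_k)Z_k]-\mathbb E\varphi\,\mathbb EZ_k=\mathbb E\big[\check\varphi(\xi_k)(Z_{k+1}-Z_k)\big]. \tag{10}$$
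Indeed, $\mathbb E[\hat\varphi(\xi_k)Z_k]=\mathbb E[\hat\varphi(\xi_{k+1})Z_{k+1}]=\mathbb E[\check\varphi(\xi_k)Z_{k+1}]$.

**Step 2: Error of the AS.** Let $e=\bar v-v^*$ and $b^*=\bar b-Av^*$. Then $\mathbb Eb^*=0$, $\|b^*\|\le\delta_*$, $\bar y=b^*-Ae$ and $e^+=e+H\bar y$. Stationarity of $e^\top H^{-1}e$ gives
$$2\mathbb E[e^\top\bar y]+\mathbb E[\bar y^\top H\bar y]=0.$$
Applying (10) to $e$ and to $ee^\top$, we obtain $\omega\mathbb E\|e\|^2\le C\|H\|(\delta_*^2+\mathbb E\|e\|^2)$. Therefore
$$\mathbb E\|e\|^2\le C\|H\|\delta_*^2,\qquad \mathbb E\|\bar y\|^2\le C\delta_*^2. \tag{11}$$

**Step 3: A matrix inequality.** Every real $d\times d$ matrix $Z$ with real spectrum satisfies
$$\|Z\|\le C\|A_0Z+Z^\top A_0^\top\|. \tag{12}$$
Such matrices form a closed cone. By compactness, it suffices to show that $Z=0$ whenever $\Omega=A_0Z$ is antisymmetric.

If $Zx=\lambda x$ for a real $x\neq0$, then $0=x^\top\Omega x=\lambda x^\top A_0x$, so $\lambda=0$. Thus $Z$ is nilpotent. If $Z\ne0$, there is $x$ with $x'=Zx\neq0$ and $Zx'=0$. Then
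$$x'^\top A_0x'=x'^\top\Omega x=-x^\top\Omega x'=0,$$
which is a contradiction.

**Step 4: Contribution of the AS to $\Gamma$.** Write $\Gamma=\Gamma^{\rm AS}+\Gamma^{\rm DS}$, where $\Gamma^{\rm AS}=\mathbb E[\bar y\bar u^\top]$. Stationarity of $\bar u$ and $\bar u\bar u^\top$ gives
$$\mathbb E\bar y=0,\qquad \Gamma^{\rm AS}+\Gamma^{{\rm AS}\top}=-\mathbb E[\bar y\bar y^\top]. \tag{13}$$
This proves part 3, since the DS vanishes when the rewards are identical.

Center the variables by setting $x=e-\mathbb Ee$, $u^\circ=H^{-1}x$ and $b^\circ=b^*-A\,\mathbb Ee$. Then $\bar y=b^\circ-Ax$ and $\|b^\circ\|\le C\delta_*$. The process $u^\circ$ has mean zero and increments $\bar y$, so (10) and (11) give
$$\|\mathbb E[\varphi(\xi_k)u^\circ]\|\le C\|\varphi\|_\infty\delta_* .$$

Let $Z=xu^{\circ\top}$ and $\mathfrak m=\max_\xi\|\mathbb E[\mathbf 1\{\xi_k=\xi\}Z]\|$. We have
$$Z^+-Z=x^+\bar y^\top+H\big(b^\circ u^{\circ\top}-AZ\big).$$
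A second use of (10) gives
$$\|\mathbb E[\varphi Z]-\mathbb E\varphi\,\mathbb EZ\|\le C\|\varphi\|_\infty(\delta_*^2+h\mathfrak m).$$
Taking $\varphi$ to be an indicator shows that $\mathfrak m\le2\|\mathbb EZ\|+C\delta_*^2$. Taking $\varphi$ to be an entry of $A$ then shows that
$$\Gamma^{\rm AS}=\mathbb E[b^\circ u^{\circ\top}]-\mathbb E[AZ]=-A_0\,\mathbb EZ+O\big(\delta_*^2+h\|\mathbb EZ\|\big).$$

The matrix $\mathbb EZ=\mathbb E[xx^\top]H^{-1}$ is similar to a symmetric matrix, so (12) applies to it. With (11) and (13), this gives $\|\mathbb EZ\|\le C(\delta_*^2+h\|\mathbb EZ\|)$. For small $h$, we conclude that $\|\Gamma^{\rm AS}\|\le C\delta_*^2$.

**Step 5: The DS.** By contraction, $\tilde u$ is bounded uniformly in $H$. Hence $\mathcal D\le C\|H\|^2$, and (11) gives the upper bound in part 1.

For the lower bound, use
$$H\tilde b_m=\tilde v_m^+-(W\tilde v)_m+HA\tilde v_m.$$
The left side has mean square at least $\Delta^2\|H\|_F^2$. The right side has mean square at most $(2+4h)^2\mathcal D\le9\mathcal D$.

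Finally, let $\tilde B(\xi)$ have rows $\tilde b_m(\xi)^\top$. Since $\tilde y_m=\tilde b_m+O(\|H\|)$, unrolling the DS gives
$$\Gamma^{\rm DS}=\frac1M\sum_{j\ge1}\mathbb E\big[\tilde B(\xi_j)^\top W^{j-1}\tilde B(\xi_0)\big]+O(\|H\|).$$
In the i.i.d. setting, the first term equals $\Gamma_0$. In the Markovian setting, use geometric mixing, $\|W\|\le1$ and $\|\tilde B\|^2\le Mr_{\max}^2$. The first term then differs from $\Gamma_0$ by at most $r_{\max}^2$ times a constant of the sampling chain. Since $\delta_*\le r_{\max}/(1-\gamma)$, part 2 follows. ∎

## B Proof of Theorem 1

Constants may now depend on $\alpha$, $R$, $g$ and the problem data. We may assume that $\varepsilon$ is small. In the norm $|\cdot|$, the maps $f,F,K$ and their first two derivatives are bounded on bounded sets, uniformly in $n$.

Choose $r>0$ so that $K\succeq I/(2R)$ and $\alpha K\preceq2hI$ within distance $2r$ of the curve $\zeta$. By Lemma 1, the vector field of (6) is bounded and Lipschitz on this neighborhood. Set
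$$X=\varepsilon^{-1/100},\qquad Y=X^3,\qquad N=\lceil\varepsilon^{-1/4}\rceil .$$

Along the actual iterates (4), define
$$\bar u=\varepsilon^{-1}K(\bar\theta)^{-1}f(\bar\theta),\qquad \tilde u^+=W\tilde u+\tilde y,\quad \tilde u(0)=0,\qquad u_m=\bar u+\tilde u_m .$$
Let $\tau$ be the first $k$ at which either $|\bar\theta(k)-\zeta(\varepsilon^2k)|>r$ or $\max_m(\|u_m\|+\|v_m\|)>Y$. If there is no such $k\le t_1/\varepsilon^2$, put $\tau=\lfloor t_1/\varepsilon^2\rfloor$. The estimates below concern times up to $\tau$.

**Step 1: One-step expansions.** Before $\tau$, we have $y_m=O(Y)$. Powers of $W$ decay geometrically on vectors with zero network mean. By induction, $\tilde\theta_m=O(\varepsilon Y)=O(\varepsilon^{0.97})$.

The remainder $\tilde\theta_m-\varepsilon F(\bar\theta)\tilde u_m$ also has zero network mean. In each step it is multiplied by $W$ and perturbed by $O(\varepsilon^2Y^2)$, so it stays $O(\varepsilon^2Y^2)$.

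Note that $DF[Fu]\,y=\mathcal T[yu^\top]$. Taylor expansion at $\bar\theta$ therefore gives
$$\bar\theta^+-\bar\theta=\varepsilon F\bar y+\varepsilon^2\mathcal T\Big[\frac1M\sum_my_m\tilde u_m^\top\Big]+O(\varepsilon^3Y^3), \tag{14}$$
$$v_m=\alpha K(\bar\theta)u_m+O(\varepsilon Y^2),\qquad \bar u^+=\bar u+\bar y+O(\varepsilon Y^2). \tag{15}$$

**Step 2: Comparison with the linear algorithm.** Divide time into blocks of length $N$. For a block starting at $k_0<\tau$, let $H=\alpha K(\bar\theta(k_0))$. This matrix and the event $\{k_0<\tau\}$ are determined by $\xi_{<k_0}$.

By (9), Markov's inequality and a union bound, with probability at least $1-C\varepsilon^{-2}NX^{-300}\ge1-C\varepsilon^{3/4}$,
$$\|\Psi_H(i,k)\|\le X\rho^{k-i}\quad\text{for all }i\le k\text{ in every such block}. \tag{16}$$
Work on this event. Let $u^H$ be the solution of (1) started from zero at time $k_0$. Then $u^H=O(X)$.

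Within the block, $\alpha K(\bar\theta)-H=O(\varepsilon NY)$. By (15), $u$ obeys (1) with an additive error $O(\varepsilon NY^2)$ per step. Hence
$$\|u(k)-u^H(k)\|\le X\rho^{k-k_0}\|u(k_0)\|+CX\varepsilon NY^2. \tag{17}$$
It follows that $u=O(X)$ at block endpoints, and that $u$ and $v$ are $O(X^2)$ throughout. The second stopping condition is therefore never met.

**Step 3: The slow variable.** Let $\hat\theta=\bar\theta-\varepsilon F(\bar\theta)\bar u$. The definition of $\bar u$ gives $f(\hat\theta)=O(\varepsilon^2Y^2)$. By (14),
$$\hat\theta^+-\hat\theta=F\lambda_k+\varepsilon^2\mathcal T[Q_k]+O(\varepsilon^3Y^3),\qquad Q_k=\frac1M\sum_my_m\tilde u_m^\top-\bar u^+\bar y^\top,$$
where $\lambda_k=\varepsilon(\bar y+\bar u-\bar u^+)=O(\varepsilon^2Y^2)$ by (15).

Sum over a complete block and evaluate all coefficients at $\hat\theta(k_0)$:
$$\hat\theta(k_0+N)-\hat\theta(k_0)=F\sum_k\lambda_k+\varepsilon^2\mathcal T\Big[\sum_kQ_k\Big]+O(\varepsilon^3N^2Y^3).$$
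The left side is $O(\varepsilon^2NY^2)$, and $f=O(\varepsilon^2Y^2)$ at both of its endpoints. Its image under $Df$, and hence under $I-\Pi$, is thus $O(\varepsilon^2Y^2)$. Since $\Pi F=0$,
$$\hat\theta(k_0+N)-\hat\theta(k_0)=\varepsilon^2N\Big(\Pi\mathcal T\Big[\frac1N\sum_kQ_k\Big]+O\big(Y^2/N+\varepsilon NY^3\big)\Big). \tag{18}$$
The error inside the parentheses is $O(\varepsilon^{1/8})$.

**Step 4: Averaging.** Let $Q_k^H$ be the expression $Q_k$ computed from $u^H$. By (15) and (17), the block averages of $Q_k$ and $Q_k^H$ differ by $O(\varepsilon^{1/8})$. The same holds for $\mathrm{err}$ and $\mathrm{dis}$.

For the linear recursion,
$$\bar u^+\bar y^\top+\bar y\bar u^\top=\bar u^+\bar u^{+\top}-\bar u\bar u^\top .$$
So the stationary mean of $Q_k^H$ is $\Gamma(H)$.

Let $\mathfrak e$ be the sum of the distances between the three block averages computed from $u^H$ and their stationary means (5). We bound its expectation without conditioning on (16). By (9), $u^H(k)$ is within $C\rho^J$ in $L^4$ of a function of the last $J$ samples. The sampling chain mixes geometrically. Hence the means of these quadratic expressions converge geometrically, and their covariances decay geometrically. This gives
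$$\mathbb E[\mathfrak e\mid\xi_{<k_0}]\le CN^{-1/2}\le C\varepsilon^{1/8}.$$
By Markov's inequality, $\varepsilon^2N\sum_{\rm blocks}\mathfrak e\le\varepsilon^{1/16}$ with probability at least $1-C\varepsilon^{1/16}$.

On both good events, (18) is an Euler scheme for (6) with step $\varepsilon^2N$ and total perturbation $O(\varepsilon^{1/16})$. Motion within a block is $O(\varepsilon NY)$. The discrete Gronwall inequality gives
$$|\bar\theta(k)-\zeta(\varepsilon^2k)|\le C\varepsilon^{1/16}\qquad(k\le\tau).$$
The first stopping condition is therefore never met either.

Finally, sum the block averages of $\mathrm{err}$ and $\mathrm{dis}$, and use the Lipschitz continuity of $\mathcal E$ and $\mathcal D$. An incomplete block contributes $O(\varepsilon^2NY^2)$. This proves the remaining bounds. ∎

## C Proof of Proposition 1

Linearity in $a$ gives
$$a^\top\nabla_ag_s=g_s,\qquad \nabla^2_{aa}g_s=0,\qquad a^\top\nabla^2_{aw}g_s=\nabla_wg_s^\top.$$
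Write (6) as $\dot\zeta=\mathcal T[\Gamma]-F\lambda$ for a vector $\lambda\in\mathbb R^d$. Then
$$\frac1n\sum_ja_j^\top\dot a_j=\operatorname{tr}(\Gamma K^{\rm hid})-f(\zeta)^\top\lambda,$$
and $f(\zeta)=0$. Since $K^{\rm hid}\succeq0$, the first bound follows from Lemma 1(3). For the second, Lemma 1(2) gives $\|\Gamma-\Gamma_0\|\le\lambda_{\min}(\Gamma_0)/2$ when $h$ is small. ∎

## D Proofs of Lemma 2 and Theorem 2

We first record two consequences of Assumption 2.

**Growth.** The functions $\sigma'$, $\sigma''$, $x\sigma''$ and $\sigma-x\sigma'$ are bounded. For the last one, note that its derivative $-x\sigma''$ is integrable. Also, $\sigma'$ has limits at $\pm\infty$. From (8),
$$\frac12\frac d{dt}\|w\|^2=\sum_{s,s'}\Gamma_{ss'}\big(x_s\sigma_s'\sigma_{s'}+a^2G_{ss'}\,x_s\sigma_s''\,\sigma_{s'}'\big). \tag{19}$$
Consequently,
$$\Big|\frac d{dt}\|z\|^2\Big|\le C\|\Gamma\|(1+\|z\|^2). \tag{20}$$

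**Independence.** If $\sum_sy_s\sigma(w^\top\phi_s)$ is constant on a ball, then $y=0$. Indeed, it is then constant everywhere by analyticity. Fix $s$. For each $s'\ne s$, differentiate in a direction orthogonal to $\phi_{s'}$ but not to $\phi_s$. This leaves $y_s\sigma^{(d-1)}\equiv0$, and $\sigma$ is not a polynomial.

In particular, for $y\neq0$, the map $\nabla g(\cdot)y$ does not vanish identically on any ball. Both facts also hold with a frozen output layer.

**Proof of Lemma 2.** While the solution exists, all units follow (8) with the same coefficient $\Gamma(t)$. By Lemma 1(2), $\|\Gamma(t)\|$ is bounded by a constant, *however small $\lambda_{\min}(K)$ may be*. Hence (20) gives
$$\|K(\zeta(t))\|\le C(1+|\zeta(t)|^2)\le Ce^{Ct}.$$

It remains to bound $K$ from below. Let $\Xi_t$ be the flow of (8) on the space of a single unit. By (20), it is a diffeomorphism. For $t\le t_0$, it and its inverse are bounded and Lipschitz on bounded sets, with constants that do not depend on the path $\Gamma(\cdot)$. So the image under $\Xi_t$ of the initial ball contains a ball of some fixed radius, inside a fixed compact set.

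By independence and compactness, there is $c_1>0$ such that the maximum of $\|\nabla g(z)y\|$ over any such ball is at least $2c_1$, for every unit vector $y$. By the Lipschitz bounds, there is then a fixed $r_1>0$ with the following property. For each $t$ and $y$, some ball of radius $r_1$, centered in the initial support, satisfies $\|\nabla g(\Xi_tz)y\|\ge c_1$ at all of its points.

A finite cover and the law of large numbers show that, with probability tending to one, every such ball contains at least a fixed fraction $c_2>0$ of the initial units. Then $K\succeq c_1^2c_2I$, including at time zero. For small $\alpha$, we also have $\alpha\|K(\zeta(0))\|<h$. The solution thus stays in a compact subset of the domain of (6), and it extends to $\min(t_0,t_*)$. ∎

**Proof of Theorem 2.** Here $\varepsilon^2=\alpha^2/n\to0$. Lemma 2 gives $t_*>c\log(1/\alpha)$ for small $\alpha$. Part 1 now follows from Theorem 1 and the bound $\mathcal E(\alpha K)\le C\alpha\|K\|$.

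For part 2, it suffices to show that $\|K\|\le C$ at all times, since then $t_*=\infty$ for small $\alpha$. With a frozen output layer, this holds because $\sigma'$ is bounded. With identical rewards, Proposition 1 shows that $\frac1n\sum_ja_j^2$ does not increase. For bounded $\sigma$, we have $\|K\|\le C(1+\frac1n\sum_ja_j^2)$. ∎

## E Proofs of Lemma 3 and Theorem 3

**Proof of Lemma 3.** It suffices to prove the claim with constants that depend on $\Gamma_1$. Indeed, the admissible matrices form a compact set. It is covered by finitely many balls with centers $\Gamma_i$ and radii $\eta(\Gamma_i)/2$, and we may take $\eta=\min_i\eta(\Gamma_i)/2$.

Let $J(w)\in\mathbb R^{p\times d}$ have columns $\sigma_s'\phi_s$, and put
$$U(w)=\operatorname{tr}(J\Gamma_1J^\top)=\sum_{s,s'}(\Gamma_1)_{ss'}G_{ss'}\sigma_s'\sigma_{s'}'\ge0 .$$
By independence, $U(w_0)>0$ for some $w_0$.

**Step 1: A level on which $\nabla U$ is bounded below.** Consider the $3^d$ smooth functions obtained from $U$ by keeping each $\sigma_s'$ or replacing it with one of the limits $\sigma'(\pm\infty)$. By Sard's theorem, some $u_0\in(0,U(w_0))$ is a critical value of none of them. We claim that $\|\nabla U\|\ge2c_1$ on $\{U=u_0\}$ for some $c_1>0$.

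Otherwise, there are $w_i$ with $U(w_i)=u_0$ and $\nabla U(w_i)\to0$. Along a subsequence, each $w_i^\top\phi_s$ converges in $[-\infty,\infty]$. The finite limits equal $w_\infty^\top\phi_s$ for a single $w_\infty$, because the range of a linear map is closed. Since $\sigma''$ vanishes at infinity, $w_\infty$ is a critical point with value $u_0$ of one of the $3^d$ functions. This is a contradiction.

**Step 2: An invariant region.** Let $\varrho=\sqrt{1+\|w\|^2}/a^2$. When $\|\Gamma-\Gamma_1\|\le\eta\le1$, equation (8) reads
$$\dot a=a\big(U+O(\eta)\big),\qquad \dot w=a^2\big(\tfrac12\nabla U+O(\eta+\varrho)\big). \tag{21}$$
In (19), use $\sigma_{s}=x_s\sigma_s'+O(1)$ and $(x_s\sigma_s')_s=J^\top w$. Since $w^\top J\Gamma_1J^\top w\le U\|w\|^2$, we obtain
$$\frac12\frac d{dt}\|w\|^2\le(U+C\eta)\|w\|^2+C(\|w\|+a^2). \tag{22}$$

Choose $\eta$ and $\varrho_0\le1$ small, and then $a_0\ge1$ large. Consider the open set
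$$\mathcal O'=\{U>u_0,\ \varrho<\varrho_0,\ |a|>a_0\}.$$
On its closure, the following hold.

- By (21), $\frac d{dt}\log|a|\ge u_0-C\eta\ge u_0/2$.
- Where $U=u_0$, (21) gives $\dot U\ge a^2\|\nabla U\|(c_1-C\eta-C\varrho_0)>0$.
- Where $\varrho=\varrho_0$, (21) and (22) give $\frac d{dt}\log\varrho\le-u_0+C\eta+C/(\varrho_0a_0)^2<0$.

Thus $\mathcal O'$ is forward invariant. It contains $(a,w_0)$ for large $a$, so $\mathcal O=\mathcal O'\cap\{\|z\|<R_*\}$ is nonempty for large $R_*$. Along solutions started in $\mathcal O$,
$$\|\nabla g\|_F^2\ge a^2\|J\|_F^2\ge a^2U\ge u_0e^{u_0t}.\qquad∎$$

**Proof of Theorem 3.** Decrease $h$ so that the term $C\|H\|$ in Lemma 1(2) is at most $\eta\chi/2$ whenever $\|H\|\le h$. This choice does not depend on $\alpha$ or $n$. Since $C_0\nu^2<\eta\chi/2$, we have
$$\big\|\Gamma(\alpha K)/\chi-\Gamma_0/\chi\big\|\le\eta\qquad(t\le t_*).$$

Equation (8) is linear in $\Gamma$. After rescaling time by $\chi$, Lemma 3 therefore applies with $\Gamma_1=\Gamma_0/\chi$. Because $R_0\ge R_*$, a fixed positive fraction of the units starts in $\mathcal O$, with probability tending to one. These units give
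$$d\,\|K(\zeta(t))\|\ge\operatorname{tr}K(\zeta(t))\ge c\,e^{c\chi t}\qquad(t\le t_*).$$

Choose $t_0=C\log(1/\alpha)$ so that the right side exceeds $dh/\alpha$ at $t_0$. By Lemma 2, the solution exists up to $\min(t_0,t_*)$, so $t_*<t_0$. The upper bound on $\|K\|$ in Lemma 2 gives $t_*\ge c\log(1/\alpha)$.

On $[0,t_*]$, condition (7) holds with $R$ independent of $n$. Hence $K(\zeta(t))$ is Lipschitz in $t$, uniformly in $n$. There is thus $\ell(\alpha)>0$ such that $\alpha\|K\|\ge h/2$ on $[t_*-\ell,t_*]$. On this interval, Lemma 1(1) gives $\mathcal D(\alpha K)\ge\Delta^2h^2/36$.

Condition on the initialization and apply Theorem 1 with $t_1=t_*$ and $\varepsilon=\alpha/\sqrt n$. With probability tending to one,
$$\mathrm{Dis}[t_*-\ell,t_*]\ge\frac{\Delta^2h^2}{40},\qquad \max_{m,\ k\le t_*n/\alpha^2}|\theta_m(k)-\bar\theta(k)|\le C\varepsilon^{0.97}\le n^{-2/5}.$$
The constant $\Delta^2h^2/40$ depends on neither $\alpha$ nor $n$. ∎
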